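# Discovery without Transfers: The Reach of Mediation in Discrete-Time Breakthrough Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hidden-action breakthrough bandit game of Hu and Zou (2025), a team of $n$ free riders misses a good arm with the same probability $q$ as a lone agent. We ask how far this probability can be lowered by a mediator who knows nothing about the arm, observes no actions, makes no payments, and only sends private messages. It cannot fall below $q^n$, nor below the root $\Phi\in(0,1)$ of $\Phi=e^{-(1-\Phi)/q}$. The second bound is the exact infimum over all games with a given $q$; it is approached by large, patient teams whose cutoff belief is near one. In any fixed game, we determine the best power of $q$, as the prior tends to one, within a factor of four. This power tends to $n$ as players become patient with the cutoff belief held fixed. If the team exceeds an explicit size and the prior is high enough, mediated free riders are more likely to discover a good arm than a cooperative team.

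**Keywords:** Strategic experimentation, Correlated equilibrium, Hidden actions, Position uncertainty, Discrete time, Exponential bandit.

**JEL Classification:** C72, C73, D83, O32

## 1 Introduction

A team searching for a breakthrough may never discover a good project, because each member bears the full cost of his effort and enjoys only part of the benefit. Hu and Zou (2025) quantify this risk in a discrete-time bandit with divisible, hidden allocations and public breakthroughs. In their equilibrium, a team of any size misses a good arm with the same probability $q$ as a single agent. Their remedy is a profit-sharing contract, which requires transfers and verifiable winners.

This paper asks how much the probability of discovery can be improved with neither. We add a mediator who draws lots and sends private messages over time. She has no information about the arm and cannot monitor, punish, pay, or conceal a success. Public messages leave the failure probability at $q$. In a one-period version of the game, private messages do not affect total effort either.

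In the dynamic game they matter a great deal. The mediator calls players to work in a secret order, starting at a secret date. A player who is called does not know whether others have already failed. He works because he may be first, and so he sometimes works when the arm is almost surely bad. The main difficulty is to keep optimistic players idle before and after their turns, without revealing the order.

We obtain three results.

1. **Lower bounds (Theorem 1).** In every mediated equilibrium, the failure probability is at least $q^n$, at least $(nq/e)^n$ if $nq\le 1$, and at least the root $\Phi(q)\in(0,1)$ of $\Phi=e^{-(1-\Phi)/q}$.

2. **A fixed game (Theorem 2).** Write the least failure probability as $q^\alpha$ and let the prior tend to one. Both the unmediated equilibrium and the cooperative plan have exponent one. With a mediator, the limit points of $\alpha$ lie between $\max\{1,\nu/4\}$ and $\max\{1,\nu\}$, for an explicit effective team size $\nu\le n$. If the good arm is at most twice as valuable as the safe arm, they exceed $n/2$, so even two free riders can explore more than a planner would. They tend to $n$ as players become patient with the cutoff belief fixed.

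3. **Sharpness at every $q$ (Theorem 3).** Over all games with a given $q$, the infimum of the failure probability is exactly $\Phi(q)$. For example, $\Phi(0.5)\approx0.203$ and $\Phi(0.1)\approx 0.000045$. Over games with $n\le1/q$ players, the infimum lies between $(nq/e)^n$ and $(nq)^n$. The examples have discount factor, cutoff belief and prior close to one.

These results concern the probability of eventual discovery, which is the relevant measure for a patient outsider who benefits from the breakthrough. We do not claim that our equilibria raise the players' own payoffs, and no mediated equilibrium reproduces the cooperative plan.

Section 2 discusses earlier work. Section 3 sets up the model and proves the lower bounds. Section 4 treats a fixed game, Section 5 establishes sharpness, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Literature

The model and its benchmarks come from Hu and Zou (2025); we do not use their claim that equilibrium is unique. That hidden effort leaves total experimentation at the single-agent level goes back to Bonatti and Hörner (2011), in continuous time. Keller et al. (2005) and Hörner et al. (2022) study when free riding can be overcome if actions are observed.

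The closest results on raising experimentation rely on private *outcomes*. Heidhues et al. (2015) sustain efficient experimentation at optimistic priors with private payoffs and cheap talk. Renault et al. (2025) show that two players with observed actions and private outcomes may over-experiment, by up to about twice the efficient amount in the pure equilibria they study. In Kremer et al. (2014), Halac et al. (2017) and Che and Hörner (2018), a designer encourages exploration by withholding results. Here every result is public, and the mediator conceals only her own lottery. To our knowledge, the correlated equilibria of this hidden-effort game have not been analyzed before.

Our constructions borrow two ideas. The first is a secret order of moves, used by Gershkov and Szentes (2009) for information acquisition and by Gallice and Monzón (2019) for public goods, and studied in general by Doval and Ely (2020). Haghtalab et al. (2024) exploit uncertainty about positions in a static collaboration network. The second is a random starting date that prevents the calendar from revealing the order, as in Abreu and Brunnermeier (2003); see also Jakobsen et al. (2016). Our players may work in any period, so taking turns must itself be incentive compatible.

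The solution concept is the extensive-form correlated equilibrium of Forges (1986). The one-period game has a smooth concave potential that is strictly concave in total effort. By Neyman (1997), its correlated equilibria mix over maximizers of the potential, so they all have the same total effort. The effects found here are therefore dynamic.

## 3 The Basic Model

There are $n\ge2$ players, periods $t\in\mathbb N=\{1,2,\dots\}$, and a discount factor $\delta\in(0,1)$. Each player divides one unit of time per period between a safe arm, which pays $\ell>0$ per unit, and a risky arm, which is good with prior probability $\pi_0$.

We measure allocations in hazard units. Given $\lambda>0$, a player who gives the risky arm the fraction $a_{i,t}/\lambda$ of his time exerts *effort* $a_{i,t}\in[0,\lambda]$. Write
$$x_{i,t}=\sum_{s\le t}a_{i,s},\qquad A_t=\sum_i a_{i,t},\qquad X_t=\sum_i x_{i,t}.$$
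A good arm yields a breakthrough in period $t$ with probability $1-e^{-A_t}$; a bad arm never does. Efforts are hidden. A breakthrough is public, ends the game, and gives everyone the present value $G=\gamma\ell/(1-\delta)$ from the next period, where $\gamma>1$.

**Assumption 1** *The single-agent cutoff belief $\eta=\dfrac{1-\delta}{\delta\lambda(\gamma-1)}$ satisfies $\eta<\pi_0<1$.*

By Proposition 2 of Hu and Zou (2025), absent a breakthrough the belief of a lone agent tends to $\eta$, and that of a cooperative team tends to $\eta/n$. They miss a good arm with the respective probabilities
$$q=\frac{\eta}{1-\eta}\cdot\frac{1-\pi_0}{\pi_0},\qquad q^{\rm coop}=\frac{1-\eta}{n-\eta}\,q. \tag{1}$$

**Definition 1** *A **mediator** is a probability space, independent of the arm and of the randomness in the experiments, with a filtration $(\mathcal F_{i,t})_t$ for each player. Here $\mathcal F_{i,t}$ represents the messages that $i$ has received when he acts in period $t$, including any private randomization. A strategy is an adapted effort process, followed until a breakthrough. A **mediated equilibrium** is a mediator together with mutual best responses. Its **failure probability** is $Q=Ee^{-X_\infty}$.*

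Expectations are always over the mediator's lottery, and $E_{i,t}=E[\,\cdot\mid\mathcal F_{i,t}]$. Deviations are invisible to the other players, so no off-path threats are involved.

Define
$$c=\lambda(\gamma-1),\qquad b=\frac{1-\eta}{\eta},\qquad z_0=\frac1q,\qquad z_t=z_0e^{-X_t}.$$
Thus $\delta c=(1-\delta)(1+b)$. The variable $z_t$ gives the odds of a good arm for someone who knows all past efforts, normalized so that the single-agent cutoff is $1$. Given the efforts, the probability of no breakthrough through period $t$ is $(1-\pi_0)(b+z_t)/b$. Player $i$'s payoff is therefore $G-\frac{\ell(1-\pi_0)}{\lambda b}J_i$, where
$$J_i=E\sum_{t\ge1}\delta^{t-1}(b+z_{t-1})(c+a_{i,t}).$$
His marginal gain from effort in period $t$ is proportional to
$$m_{i,t}=\sum_{s>t}\delta^{s-t}z_{s-1}(c+a_{i,s})-b-z_{t-1}. \tag{2}$$

### 3.1 Basic properties of mediated equilibria

A player who deviates acquires a private belief, so deviations over several periods must be checked. The first lemma shows that first-order conditions nevertheless suffice.

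**Lemma 1** *A strategy profile is an equilibrium if and only if, for all $i$ and $t$, almost surely,*
$$E_{i,t}m_{i,t}\ge0\quad\text{on }\{a_{i,t}>0\}, \tag{3}$$
$$E_{i,t}m_{i,t}\le0\quad\text{on }\{a_{i,t}<\lambda\}. \tag{4}$$
*Under (3) alone, no player gains from a deviation that only lowers his efforts.*

**Proof.** For necessity, move $a_{i,t}$ a small fraction of the way toward $0$ or toward $\lambda$ on an event in $\mathcal F_{i,t}$, and differentiate $J_i$.

For sufficiency, drop the index $i$. By discounting, it is enough to consider a deviation $a'$ that differs from $a$ in finitely many periods. Put
$$r_t=\exp\Big(-\sum_{s\le t}(a'_s-a_s)\Big),\qquad D_t=r_{t-1}-r_t.$$
Then $D_t$ is $\mathcal F_{i,t}$-measurable and has the sign of $a'_t-a_t$. The deviation replaces $z_t$ by $r_tz_t$, so
$$J'-J=E\sum_t\delta^{t-1}\Big[b(a'_t-a_t)+z_{t-1}r_{t-1}(a'_t-a_t)+z_{t-1}(r_{t-1}-1)(c+a_t)\Big].$$
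For the first term,
$$\sum_t\delta^{t-1}(a'_t-a_t)=-(1-\delta)\sum_t\delta^{t-1}\ln r_t\ge(1-\delta)\sum_t\delta^{t-1}(1-r_t)=\sum_t\delta^{t-1}D_t.$$
For the other two, $r_{t-1}(a'_t-a_t)\ge D_t$ and $r_{t-1}-1=-\sum_{s<t}D_s$. Collecting the coefficient of each $D_t$ gives
$$J'-J\ge-E\sum_t\delta^{t-1}D_t\,E_{i,t}m_{i,t}.$$
The right-hand side is nonnegative under (3) and (4). If $a'\le a$, only (3) is needed. ■

Let
$$\hat z_{i,t}=(1-\delta)\sum_{s\ge t}\delta^{s-t}z_s\,e^{x_{i,s}-x_{i,t}}$$
be the discounted average of the odds if player $i$ quits after period $t$. Note that $\hat z_{i,t}\le z_t\le z_{t-1}$.

**Lemma 2** *Suppose (3) holds. Then, almost surely,*

*(i) $E_{i,t}m_{i,t}\le E_{i,t}\big[(1+b)\hat z_{i,t}-b-z_{t-1}\big]$;*

*(ii) $E_{i,t}z_t\ge1$ on $\{a_{i,t}>0\}$, and $x_{i,\infty}\le\ln z_0$.*

**Proof.** By Lemma 1, quitting after period $t$ on an event in $\mathcal F_{i,t}$ is unprofitable. Hence
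$$E_{i,t}\sum_{s>t}\delta^{s-t}(b+z_{s-1})(c+a_{i,s})\le\frac{\delta c}{1-\delta}\big(b+E_{i,t}\hat z_{i,t}\big).$$
Cancel the terms in $bc$ and drop the nonnegative terms $ba_{i,s}$ to obtain (i). The right-hand side of (i) is at most $b(E_{i,t}z_t-1)$, so (3) gives the first claim in (ii). The second follows because $z_t\le z_0e^{-x_{i,t}}$. ■

### 3.2 Lower bounds on the failure probability

The function $Q\mapsto\ln Q+(1-Q)/q$ is strictly concave and vanishes at $1$, where its slope is negative. Let $\Phi(q)\in(0,1)$ be its other zero.

**Theorem 1** *In every mediated equilibrium,*
$$\max\{q^n,\Phi(q)\}\le Q\le q.$$
*If $nq\le1$, then also $Q\ge(nq/e)^n$. If all messages are public, so that $\mathcal F_{i,t}$ does not depend on $i$, then $Q=q$.*

**Proof.** Lemma 2(ii) gives $X_\infty\le n\ln z_0$, so $Q\ge q^n$. It also implies $a_{i,t}\to0$, so that $m_{i,t}\to b(z_\infty-1)$ boundedly. By (4), $E[(\lambda-a_{i,t})m_{i,t}]\le0$. Taking limits gives $Ez_\infty\le1$, that is, $Q\le q$. With public messages every player knows $z_t$, so Lemma 2(ii) gives $z_\infty\ge1$ and $Q=q$.

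Now fix $h\ge0$ and let $U_t=\sum_i(x_{i,t}-h)^+$. Player $i$'s contribution to $U_t-U_{t-1}$ is $\mathcal F_{i,t}$-measurable and vanishes unless $a_{i,t}>0$. Moreover, $X_t\ge h+U_t$ whenever $U_t>0$. By Lemma 2(ii),
$$E[U_t-U_{t-1}]\le E[z_t(U_t-U_{t-1})]\le z_0e^{-h}E\big[e^{-U_{t-1}}-e^{-U_t}\big]. \tag{5}$$
Sum over $t$ and use $X_\infty\le nh+U_\infty$ and Jensen's inequality:
$$-\ln Q\le EX_\infty\le nh+z_0e^{-h}\big(1-Ee^{-U_\infty}\big).$$
The choice $h=0$ gives $-\ln Q\le(1-Q)/q$, so $Q\ge\Phi(q)$. If $nq\le1$, the choice $h=\ln(z_0/n)$ gives $-\ln Q\le n\ln(ez_0/n)$. ■

With public messages, each unit of effort must be exerted at odds above the cutoff. With private messages, this is required only on average, so effort at high odds can subsidize effort at low odds. The next two sections show how much of this subsidy a mediator can use.

## 4 Mediation in a Fixed Game

Both of our constructions use mediators of the following kind.

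**Definition 2** *A **calling mediator** assigns the players uniformly at random to waves of given sizes, and independently draws a starting date $\tau$ with full support on $\mathbb N$. Given a length $d$, she privately calls the members of wave $j$ at date $\tau+(j-1)d$. A player called at date $u$ has the **window** $u,\dots,u+d-1$, and learns nothing else before it ends. A **schedule** is an array $(a^u_s)\in[0,\lambda]^{\mathbb N\times\{1,\dots,d\}}$. It prescribes effort $a^u_s$ in period $u+s-1$ to a player called at $u$, and zero effort outside his window. We write $x^u_s=a^u_1+\dots+a^u_s$.*

**Lemma 3** *Every calling mediator has a schedule under which (3) holds everywhere and (4) holds inside each player's window.*

**Proof.** Let $g^u_s(a)$ be the expectation of $m_{i,u+s-1}$ given that $i$ is called at $u$, when all follow the schedule $a$. It does not depend on $i$ and is continuous in the product topology. By the Schauder–Tychonoff theorem, the coordinatewise projection of $a+g(a)$ onto $[0,\lambda]$ has a fixed point. A fixed point satisfies the required sign conditions. Outside the windows, (3) is vacuous. ■

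To obtain an equilibrium, it remains to verify (4) outside the windows. The same fixed-point argument on $[0,\lambda]^{\mathbb N}$ gives an equilibrium without messages, so mediated equilibria always exist.

Fix $(n,\delta,\lambda,\gamma)$ with $\eta<1$, and let $Q^*$ be the infimum of $Q$ over mediated equilibria at the prior $\pi_0$. Define
$$\underline\alpha=\liminf_{\pi_0\to1}\frac{\ln Q^*}{\ln q},\qquad\overline\alpha=\limsup_{\pi_0\to1}\frac{\ln Q^*}{\ln q},$$
and
$$\rho=\ln\big(\delta(1+c)\big)>0,\qquad k=\lfloor\rho/\lambda\rfloor+1,\qquad\nu=n\min\{1,\lambda/\rho\}.$$
A player who is sure that the arm is good is willing to stay idle forever if the others supply constant effort of at least $\rho$ per period. The integer $k$ is the size of the smallest group that can supply more than $\rho$. Since $\rho<\lambda(\gamma-1)$, we have $k=1$ and $\nu=n$ whenever $\gamma\le2$.

**Theorem 2** *(i) In every game, $\max\{1,\nu/4\}\le\underline\alpha\le\overline\alpha\le\max\{1,\nu\}$.*

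*(ii) If $n\ge2k$, then $\underline\alpha>n/(2k)$.*

*(iii) Fix $n$, $\lambda$ and $\eta$, and let $\delta\to1$, with $\gamma=1+(1-\delta)/(\delta\lambda\eta)$. Then $\underline\alpha$ and $\overline\alpha$ tend to $n$.*

**Proof.** See Appendix. ■

The construction gives $k$ secret leaders a head start of $d$ periods, and then calls everyone else. A called player is usually a follower. Conditional on a good arm and no breakthrough, however, he is almost surely a leader, and at a high prior this consideration governs his choice. All $n$ players therefore work almost as if they belonged to a team of $k$ facing a certainly good arm. An uncalled player stays idle because the leaders may already be at work, or may soon be.

In part (iii), the discounted net value of a breakthrough, $\delta(\gamma-1)\ell/(1-\delta)$, stays constant. In that limit, mediation removes free riding from the exponent entirely. To first order in $\ln(1/q)$, each player explores as much as he would alone.

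**Corollary 1** *If $n\ge2k$, then $Q^*/q^{\rm coop}\to0$ as $\pi_0\to1$, and for every $\pi_0$ close enough to one some mediated equilibrium has $Q=q^{\rm coop}$. In no game does a mediated equilibrium generate the cooperative effort path.*

**Proof.** The first claim follows from (1) and $\underline\alpha>1$. For the second, hold an initial public lottery between an equilibrium with $Q<q^{\rm coop}$ and one with $Q=q$. Finally, the cooperative path is deterministic and contains a period with $A_t>0$ and $z_t<1$, which Lemma 2(ii) rules out. ■

## 5 Sharpness of the Lower Bounds

Theorem 2 lets $q$ tend to zero. We now hold $q$ fixed and vary the game. Let $Q_n(q)$ be the infimum of $Q$ over all mediated equilibria of all $n$-player games whose single-agent failure probability is $q$.

**Theorem 3** *Let $q\in(0,1)$ and $n\ge2$, and let $y\in(0,1)$ solve $y+y^2+\dots+y^n=nq$. Then $Q_n(q)\le y^n$. Consequently,*
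$$\Big(\frac{nq}{e}\Big)^n\le Q_n(q)\le(nq)^n\quad\text{if }nq\le1,\qquad\text{and}\qquad\inf_nQ_n(q)=\lim_{n\to\infty}Q_n(q)=\Phi(q).$$

**Proof.** See Appendix. ■

Here the mediator runs a relay, calling the players one at a time. Each regards all positions as about equally likely and works until his expected odds are close to the cutoff. If every turn multiplies the odds by $y$, this means $z_0(y+\dots+y^n)/n=1$. The proof uses games in which $\delta$, $\eta$, $\pi_0$ and $\gamma$ all tend to one. In such games, a small chance that someone else will start soon is enough to keep a waiting player idle.

## 6 Conclusion

Hidden effort holds a team to a lone agent's probability of discovery when the division of labor is commonly known. A secret division of labor can do much better: in large enough teams with high priors, it produces more discovery than cooperation. It still cannot reproduce the cooperative plan, which is what the contract of Hu and Zou (2025) is designed to do.

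We have found the exact limit of mediation over all games with a given $q$, and the exact exponent in the patient limit with a fixed cutoff belief. Two gaps remain. In a fixed game the exponent is determined only within a factor of four, or two if $k=1$. For $n\le 1/q$, the quantity $Q_n(q)^{1/n}$ is determined only within a factor of $e$. We have not identified the mediator that maximizes the players' own payoffs.

## 7 Appendix

### Proof of the upper bound in Theorem 2(i)

Theorem 1 gives $\overline\alpha\le n$. It therefore suffices to show $\overline\alpha\le n\lambda/r$ for every $r$ with $0<r<\min\{\rho,n\lambda\}$. Fix an equilibrium and put
$$M_t=\sum_{s\ge t}\delta^{s-t}(e^rz_s-z_{s-1})=(e^r-\delta)\sum_{s\ge t}\delta^{s-t}z_s-z_{t-1}.$$
Since $e^r-\delta\le\delta c$, (2) gives $M_t\le m_{i,t}+b$. Multiply by $\lambda-a_{i,t}$, apply (4), and sum over $i$:
$$E[(n\lambda-A_t)M_t]\le n\lambda b. \tag{6}$$

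We claim that, along every effort path,
$$\sum_{s\ge t}\delta^{s-t}(r-A_s)M_s\ge0. \tag{7}$$
Let $\vartheta=\delta e^{-r}$ and $g_j=e^{r(j-t+1)}z_j/z_{t-1}$, so that $g_{t-1}=1$ and $\ln g_j=\sum_{s=t}^j(r-A_s)$. Let $\Psi(g)=g\ln g-g+1$, which is convex and nonnegative, with $\Psi'=\ln$. Exchanging the order of summation, the left-hand side of (7) divided by $z_{t-1}$ equals
$$\sum_{j\ge t}\vartheta^{j-t}(g_j-g_{j-1})\ln g_j\ \ge\ \sum_{j\ge t}\vartheta^{j-t}\big(\Psi(g_j)-\Psi(g_{j-1})\big)=(1-\vartheta)\sum_{j\ge t}\vartheta^{j-t}\Psi(g_j)\ \ge\ 0.$$
All terms are $O(j\delta^j)$, which justifies the rearrangements. This proves (7).

Combining (6) and (7) gives
$$(n\lambda-r)\,E\sum_{s\ge t}\delta^{s-t}M_s\le\frac{n\lambda b}{1-\delta}.$$
With $Y_t=\sum_{j\ge0}(j+1)\delta^jEz_{t+j}$, the expectation on the left equals $e^rY_t-Y_{t-1}$. So $e^rY_t\le Y_{t-1}+C$, where $C$ depends on neither the prior nor the equilibrium. Since $Y_0\le z_0/(1-\delta)^2$, at $T=\lceil(\ln z_0)/r\rceil$ we have $Ez_T\le Y_T\le C'$ for another such constant.

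By (5) with $h=0$, expected effort after $T$ is at most $Ez_T$. Hence $-\ln Q\le EX_\infty\le n\lambda T+C'$, and $\overline\alpha\le n\lambda/r$. ■

### The head-start construction

Assume $n\ge2k$. Let $\bar H=(c+\lambda)/(1-\delta)$. For $H\in[c,\bar H]$, let $\phi(H)$ be the projection of $k^{-1}\ln(\delta H)$ onto $[0,\lambda]$, and put
$$f(H)=c+\phi(H)+\delta e^{-k\phi(H)}H.$$
The map $f$ is continuous and sends $[c,\bar H]$ into itself. Its slope is $\delta$ where $\phi=0$, is $1/(kH)\le\delta$ where $\phi$ is interior, and is $\delta e^{-k\lambda}$ where $\phi=\lambda$. So $f$ is a $\delta$-contraction.

Let $H_{\rm lead}$ be its fixed point, $v=\phi(H_{\rm lead})$ and $K=kv$. The fraction $v/\lambda$ is the stationary allocation of $k$ players in the certain-success case of Hu and Zou (2025, Theorem 3(iv)).

We have $K>\rho$. Indeed, $v=0$ would give $\delta H_{\rm lead}=\delta c/(1-\delta)>1$, contradicting $v=0$. If $v=\lambda$, then $K=k\lambda>\rho$. If $v$ is interior, then
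$$e^K=\delta H_{\rm lead}=\delta(1+c+v)>e^\rho. \tag{8}$$

For $\mu\in(0,K)$, set $\beta=e^{-\mu}$ and define
$$H_{\rm fol}=\frac{c}{1-\delta e^{-K}},\qquad\Delta=1-\delta e^{-K}H_{\rm fol}=\frac{1-e^{\rho-K}}{1-\delta e^{-K}}>0,\qquad w=\frac{1-\beta}{\beta-e^{-K}},$$
$$H_{\rm wait}=\frac{\beta c+(1-\beta)\big[\frac knH_{\rm lead}+(1-\frac kn)H_{\rm fol}\big]}{1-\beta\delta}.$$

**Proposition 1** *If $n\ge2k$ and $\mu\in(0,K)$ satisfies*
$$\delta H_{\rm wait}-1<(1-k/n)\,w\Delta, \tag{9}$$
*then $\underline\alpha\ge nv/(K+\mu)$.*

**Proof.** Since $nv\ge2K$, we can choose $\xi$ with $K+\mu<\xi<nv$. Let $d=\lfloor(\ln z_0)/\xi\rfloor$. Limits below are taken as $z_0\to\infty$, and implied constants depend on neither $z_0$ nor any date.

Use a calling mediator with $k$ leaders and $n-k$ followers. She tells each player his wave once his window has ended. Let $P(\tau>t)=\beta^{t-1}/(1+w)$ for $t\ge1$, and write $p_u=P(\tau=u)$. Induction on $t$ gives
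$$\sum_{u\le t}p_ue^{-K(t-u)}=w\,P(\tau>t). \tag{10}$$
Take the schedule of Lemma 3. Write $V_{i,t}=\sum_{j\ge t}\delta^{j-t}z_{j-1}(c+a_{i,j})$, so that $m_{i,t}=\delta V_{i,t+1}-b-z_{t-1}$.

*Step 1: Called players work at a rate close to $v$.* Suppose $i$ is called at $u$, and let $t=u+s-1$. On the event that he is a leader, define $H^u_s=V_{i,t}/z_{t-1}\in[c,\bar H]$ for $s\le d+1$. On this event, for $s\le d$, we have $z_{t-1}=z_0e^{-kx^u_{s-1}}$ and
$$H^u_s=c+a^u_s+\delta e^{-ka^u_s}H^u_{s+1},\qquad m_{i,t}=z_{t-1}\big(\delta e^{-ka^u_s}H^u_{s+1}-1\big)-b.$$

He can be a follower only if $u>d$, and this is $O(e^{\mu d})$ times as likely as being a leader. In that case $|m_{i,t}|\le(\bar H+1)z_{t-1}+b$, and $n-k\ge k$ gives
$$z_{t-1}\le z_0\exp\big(-kx^{u-d}_d-kx^u_{s-1}\big).$$
Thus $E_{i,t}m_{i,t}$ has the sign of $\delta e^{-ka^u_s}H^u_{s+1}-1+\omega^u_s$, where
$$\omega^u_s=O\Big(\mathbf 1_{\{u>d\}}\exp(\mu d-kx^{u-d}_d)+\exp(\mu d+kx^u_{s-1}-\xi d)\Big). \tag{11}$$

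Choose $\varepsilon>0$ with $2\varepsilon\le\min\{K-\mu,\ \xi-K-\mu\}$. We show by induction on $u$ that $kx^u_d\ge(K-\varepsilon)d$ when $d$ is large. Assume this for $u-d$ if $u>d$. Let $S$ be the largest $s\le d$ with $kx^u_{s-1}\le(K+\varepsilon)d$.

For $s\le S$, (11) gives $\omega^u_s=O(e^{-\varepsilon d})$. Conditions (3) and (4) say that $a^u_s$ is the projection of $k^{-1}\ln\big(\delta H^u_{s+1}/(1-\omega^u_s)\big)$ onto $[0,\lambda]$. Hence
$$a^u_s=\phi(H^u_{s+1})+O(e^{-\varepsilon d}),\qquad H^u_s=f(H^u_{s+1})+O(e^{-\varepsilon d}).$$
Since $f$ is a contraction and $\phi$ is Lipschitz,
$$|a^u_s-v|+|H^u_s-H_{\rm lead}|=O\big(\delta^{S-s}+e^{-\varepsilon d}\big),\qquad x^u_s=vs+O(1)\qquad(s\le S). \tag{12}$$
In particular, $kx^u_S\le(K+\varepsilon)d$ for large $d$, so the maximality of $S$ forces $S=d$. Then $kx^u_d=Kd+O(1)$. The constants do not depend on $u$, so the induction closes, and (12) holds with $S=d$ for all $u$. Consequently, for every draw of the mediator,
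$$X_\infty=nvd+O(1). \tag{13}$$

*Step 2: Condition (4) after the window.* The player now knows the whole path and never works again, so
$$m_{i,t}=\delta c\sum_{s\ge t}\delta^{s-t}z_s-b-z_{t-1}\le b(z_{t-1}-1).$$
This settles the case $z_{t-1}\le1$.

Suppose $z_{t-1}>1$. By (13), $\ln z_\infty=-(nv-\xi)d+O(1)$, and total effort per period is at most $n\lambda$. So $t$ lies in the followers' window, at a distance from its end that is at least a positive constant times $d$. By (12), for each fixed $j$, the effort $A_{t+j}$ tends to $(n-k)v\ge K$, uniformly over such $t$. Therefore
$$m_{i,t}/z_{t-1}\le\delta e^{-K}H_{\rm fol}-1+o(1)=-\Delta+o(1)<0.$$

*Step 3: Condition (4) before the call.* Let $B_t$ be the event that $i$ has not been called by period $t$. Either $\tau>t$, or $i$ is a follower and $\tau=t-j$ with $0\le j<\min\{d,t\}$.

By (12), $V_{i,\tau}/z_0$ tends uniformly to $H_{\rm lead}$ for a leader and to $H_{\rm fol}$ for a follower. Given $\tau>t$, we have $\tau=t+1+j$ with probability $(1-\beta)\beta^j$, and then
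$$V_{i,t+1}=z_0c\,\frac{1-\delta^j}{1-\delta}+\delta^jV_{i,\tau}.$$
Summing over $j$ gives $E[m_{i,t}+b\mid\tau>t]/z_0\to\delta H_{\rm wait}-1$, uniformly in $t$.

The event that $i$ is a follower and $\tau=t-j$ has probability $(1-k/n)p_{t-j}=O(e^{\mu j})P(\tau>t)$. On it, (12) shows that $(m_{i,t}+b)/z_0$ is $O(e^{-Kj})$, and that it tends to $-\Delta e^{-Kj}$ for fixed $j$, uniformly in $t$. Since $\mu<K$, dominated convergence and (10) give
$$\frac{E[(m_{i,t}+b)\mathbf 1_{B_t}]}{z_0P(\tau>t)}\longrightarrow\delta H_{\rm wait}-1-(1-k/n)\,w\Delta,$$
uniformly in $t$. The limit is negative by (9).

By Lemma 1, the schedule is an equilibrium for large $z_0$. By (13), $\ln Q/\ln q\to nv/\xi$. Now let $\xi$ decrease to $K+\mu$. ■

### Completion of the proof of Theorem 2

*Part (ii).* As $\mu$ increases to $K$, we have $w\to\infty$ while $H_{\rm wait}$ stays bounded. So (9) holds for some $\mu<K$, and $\underline\alpha>nv/(2K)=n/(2k)$.

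*Part (i).* Theorem 1 gives $\underline\alpha\ge1$. Since $k\le2\max\{1,\rho/\lambda\}$, we have $\nu/4\le n/(2k)$. Thus either $\nu/4<1$, or $n\ge 2k$ and part (ii) applies.

*Part (iii).* Here $b$ is fixed, and $c$ and $\rho$ are $O(1-\delta)$, so eventually $k=1$. The corner $v=\lambda$ would require $\delta(1+c+\lambda)\ge e^\lambda$, which fails for $\delta$ near one. So (8) holds, and it can be written as
$$e^v-1-v=(1-\delta)(b-v).$$
Hence $v\sim\sqrt{2b(1-\delta)}$. It follows that $c/v\to0$, $H_{\rm lead}\to1$ and $H_{\rm fol}\to0$. Take $\mu=\varepsilon v$ with $\varepsilon\in(0,1)$ fixed. Then
$$H_{\rm wait}\le\frac{c}{1-\beta}+\frac{H_{\rm lead}}{n}+H_{\rm fol}\longrightarrow\frac1n<1.$$
So (9) eventually holds, and $n/(1+\varepsilon)\le\underline\alpha\le\overline\alpha\le n$. ■

### Proof of Theorem 3

Fix $n$ and $z_0=1/q$. Take $\lambda=1+\ln z_0$ and, for a large integer $N$,
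$$b=N^{-3},\quad\delta=1-N^{-4},\quad S=N^4,\quad d=N^5,\quad\beta=1-N^{-6},\quad\varepsilon=N^{-1/2}.$$
These choices determine $\gamma$ and $\pi_0$, and Assumption 1 holds. Note that $\delta^S\to1/e$ and $\theta:=\beta^d\to1$. All claims below hold for $N$ large, uniformly in the dates.

Use a calling mediator with $n$ waves of one player, $P(\tau>t)=\beta^t$, and no other messages. Take the schedule of Lemma 3. By Lemma 2(ii), all efforts are below $\lambda$, so $E_{i,t}m_{i,t}\le0$ throughout each window.

A player called at $u$ may hold any position $j\le n_u:=\min\{n,\lceil u/d\rceil\}$, with probabilities proportional to $\theta^{-j}$. Each has probability at least $\theta^n/n_u\ge1/(2n)$. For $s\ge0$, define
$$\zeta^u_s=E[z_{u+s-1}\mid i\text{ is called at }u].$$
Nobody else works in his window, so $\zeta^u_s=\zeta^u_0e^{-x^u_s}$ for $s\le d$. With $\tilde z_t=(1-\delta)\sum_{s\ge t}\delta^{s-t}z_s$, equation (2) can be rewritten as
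$$m_{i,t}=b(\tilde z_t-1)-(z_{t-1}-z_t)+\sum_{s>t}\delta^{s-t}z_{s-1}\big(a_{i,s}-1+e^{-A_s}\big). \tag{14}$$

*Step 1: $\zeta^u_0\ge1+(z_0-1)/(2n)$ and $\zeta^u_d\ge1$.* We use induction on $u$. In position 1, $z_{u-1}=z_0$. Given a later position, $z_{u-1}$ is distributed as the odds at the end of the window starting at $u-d$, conditional on that window not being the $n$th. These odds are nonincreasing in the position, so their conditional mean is at least $\zeta^{u-d}_d\ge1$. This gives the first inequality. The second follows from Lemma 2(ii) at the player's last period of positive effort, or from the first inequality if he never works.

*Step 2: $\zeta^u_{2S}\le1+\varepsilon$.* Suppose not, and let $t=u+s-1$ with $1\le s\le S$. In the sum in (14), the terms within the player's window are nonnegative. The remaining terms total at least $-z_0\delta^{d-S}$. By Step 1,
$$E_{i,t}\tilde z_t-1\ge\varepsilon(1-\delta^S)-\delta^{d-S}.$$
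Since $\delta^{d-S}\le e^{1-N}$, the inequality $E_{i,t}m_{i,t}\le0$ gives $\zeta^u_{s-1}-\zeta^u_s\ge b\varepsilon/2$. Summing over $s\le S$ yields $z_0\ge\sqrt N/2$, a contradiction.

Steps 1 and 2 provide a constant $\sigma>0$, independent of $N$ and $u$, such that
$$e^{-x^u_{2S}}\le1-\sigma. \tag{15}$$

*Step 3: Condition (4) after the window.* With probability at least $1/(2n)$, the player called at $u$ was first. In that case $z_{u+d-1}\ge\zeta^u_d\ge1$, and by (15) his successor lowers the odds by at least $\sigma$ within $2S$ periods. Hence $\zeta^u_{d+2S}\le1+\varepsilon-\sigma/(2n)$. For all $t\ge u+d$,
$$E_{i,t}\tilde z_t\le1+\varepsilon-\delta^{2S}\sigma/(2n)<1.$$
He never works again, so (14) gives $m_{i,t}\le b(\tilde z_t-1)$, and (4) follows.

*Step 4: Condition (4) before the call.* A player not called by period $t$ knows that $\tau>t-nd$. He therefore assigns probability at least $\theta^n\ge1/2$ to $\tau>t$. Given $\tau>t$, with probability at least $(1-\beta^S)/2$ another player is first and $\tau\le t+S$. On that event, (15) gives $z_{t-1}-\hat z_{i,t}\ge\delta^{3S}\sigma z_0$. Elsewhere this difference is nonnegative. By Lemma 2(i),
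$$E_{i,t}m_{i,t}\le z_0\Big[b-\tfrac14(1-\beta^S)\delta^{3S}\sigma\Big]<0,$$
because $b=N^{-3}$ and $1-\beta^S\sim N^{-2}$. By Lemma 1, the schedule is an equilibrium.

*Step 5: Expected total effort.* Fix $x$ with $0<x<\ln(1/y)$, so that $\frac1n\sum_{j=1}^ne^{-jx}>q$. Fix a residue $r\in\{1,\dots,d\}$, and let $T_l=\sum_{j=1}^lx_d^{r+(j-1)d}$, with $T_0=0$. We claim that $T_l\ge lx$ for all $l$.

Assume this for smaller indices, and let $u=r+(l-1)d$. By Step 2,
$$1+\varepsilon\ge\zeta^u_d\ge\frac{\theta^nz_0}{n_u}\sum_{j=1}^{n_u}e^{T_{l-j}-T_l}\ge e^{lx-T_l}\cdot\frac{\theta^nz_0}{n}\sum_{j=1}^ne^{-jx}.$$
The last factor exceeds $1+\varepsilon$ for large $N$, which proves the claim.

Given the residue $r$ of $\tau$, we have $\tau=r+ld$ with probability $(1-\theta)\theta^l$, and then $X_\infty=T_{l+n}-T_l$. Using $lx\le T_l\le l\ln z_0$,
$$\begin{aligned}E[X_\infty\mid r]&=(\theta^{-n}-1)\sum_{l\ge0}(1-\theta)\theta^lT_l-\theta^{-n}\sum_{l<n}(1-\theta)\theta^lT_l\\&\ge(\theta^{-n}-1)\frac{\theta x}{1-\theta}-\theta^{-n}(1-\theta)n^2\ln z_0\ \longrightarrow\ nx.\end{aligned}$$
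Hence $\liminf_NEX_\infty\ge n\ln(1/y)$.

*Step 6: The failure probability.* Let $P_u$ be the probability that someone is called at $u$. Then $\sum_uP_u=n$ and $\sum_uP_ux^u_d=EX_\infty$. By Step 1 and Jensen's inequality,
$$z_0(1-Q)=\sum_uP_u(\zeta^u_0-\zeta^u_d)\ge\sum_uP_u\big(e^{x^u_d}-1\big)\ge n\big(e^{EX_\infty/n}-1\big).$$
So $\liminf_N(1-Q)\ge nq(1/y-1)=1-y^n$, and $Q_n(q)\le y^n$.

*Consequences.* Since $y\le nq$, Theorem 1 gives the two-sided bound. Next write $y^n=e^{-\chi_n}$, so that $\chi_n$ solves $\frac1n\sum_{j=1}^ne^{-j\chi/n}=q$. The left-hand side decreases in $\chi$ and converges to the strictly decreasing function $(1-e^{-\chi})/\chi$. That function equals $q$ at $\chi=-\ln\Phi(q)$. Therefore $y^n\to\Phi(q)$, while $Q_n(q)\ge\Phi(q)$ for every $n$ by Theorem 1. ■
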